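# Local Rates and the Limits of Spatial Adaptivity for Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep feature instrumental variable (DFIV) regression is motivated by structural functions that are smooth in some regions and rough in others, but its guarantees (Kim et al., 2025) concern the error over the whole domain. We ask how well the smooth region itself can be learned. Let the target have smoothness $s$ globally and $\beta\ge s$ on a subdomain, and let $\gamma$ be the degree of ill-posedness. We determine the worst-case minimax exponent on the subdomain in both sample sizes, and find that it depends on the roughness elsewhere. Under the link conditions used for DFIV, and with a known operator, the exponent over Besov balls with $p\ge2$ is $(1+\gamma/s+d/(2\beta))^{-1}$. For sufficiently spiky targets, local smoothness brings no gain at all. Spikes outside the subdomain also make every linear estimator suboptimal inside it. A stronger link condition removes these effects, but a second obstruction remains: when $s$ is small, the best local rate requires polynomially more Stage 1 than Stage 2 samples.

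## 1 Introduction

Nonparametric instrumental variable (NPIV) regression concerns the model
$$Y=f_{\rm str}(X)+\xi,\qquad \mathbb E[\xi\mid Z]=0,\tag{1}$$
where $\xi$ may be correlated with the treatment $X$, and $Z$ is an instrument. With $Tf=\mathbb E[f(X)\mid Z]$, the structural function solves $Tf_{\rm str}=\mathbb E[Y\mid Z]$. Two-stage methods learn about $T$ from $m$ samples of $(X,Z)$ and solve this equation using $n$ samples of $(Y,Z)$.

Kim et al. (2025) analysed the DFIV algorithm of Xu et al. (2021) for $f_{\rm str}\in B^s_{p,q}$. Under link conditions with exponent $\gamma$ and a maximal smoothness condition on $T$, they obtained the rate $n^{-2s/(2s+2\gamma+d)}$ with $m\asymp n$. They argued that learned features are most valuable when the target has both smooth and irregular regions. A global loss, however, is dominated by the irregular regions. Suppose a demand curve is erratic at extreme prices and very smooth over the prices under consideration. How accurately can the smooth part be learned?

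In ordinary regression one discards the data from the rough region and obtains the rate of the local smoothness $\beta$. The analogous *oracle rate* for NPIV is $n^{-2\beta/(2\beta+2\gamma+d)}$. But Stage 2 observes only $Tf_{\rm str}$, which mixes all regions. We show that the oracle rate can fail for two separate reasons, and compute the loss due to each.

**Table 1.** Exponents of the local risk $n^{-\alpha_2}+m^{-\alpha_1}$ for $m\ge n$. Here $\Delta=d(1/p-1/2)_+$ and $\sigma=s-\Delta$. For $p<2$ we assume $s>d/p$.

| Link conditions | $1/\alpha_2$ | $1/\alpha_2$ for linear estimators | $\alpha_1$ |
|---|---|---|---|
| Kim et al., $p\ge2$ | $1+\frac\gamma s+\frac d{2\beta}$ | same | $\frac{2s}{2\gamma+d}$ |
| Kim et al., $p<2$ | $1+\frac\gamma\sigma+\frac{(d-2\gamma\Delta/\sigma)_+}{2\beta}$ | $1+\frac\gamma\sigma+\frac d{2\beta}$ | not binding |
| Hilbert scale | $1+\frac\gamma\beta+\frac d{2\beta}$ | same | $\frac{2\beta(\sigma+\gamma)}{(\beta+\gamma)(2\gamma+d)}$ |

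**Our contributions.**

- We prove matching upper and lower exponents for the local risk (Theorems 3.2 and 3.3). They cover a family of link conditions that runs from those of Kim et al. to the Hilbert-scale condition. The lower bounds apply to all estimators, including DFIV with any architecture.
- We show that a rough region contaminates a smooth one even when $T$ is known. In the sparse Besov regime, the local exponent equals the global one for every $\beta$ (Corollary 3.4).
- We find the Stage 1 sample size needed for the best local rate. It can be polynomially larger than $n$, even under the Hilbert-scale link and maximal smoothness (Corollary 3.5).
- We separate nonlinear from linear estimators on the region where the target has no spikes (Theorem 4.1).

Section 2 gives the setting and estimator, Sections 3 and 4 state the results, and Section 5 outlines the arguments. Complete proofs are in the appendix.

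### 1.1 Comparison with Existing Works

**Local estimation in NPIV.** Global rates go back to Hall and Horowitz (2005) and Chen and Reiss (2011). The closest works on local losses are Breunig and Johannes (2009), on local functionals, and Chen and Christensen (2018), on the sup norm. Both use one smoothness index for the whole domain, and both impose conditions on $T$ beyond the $L^2$ sieve links. Severini and Tripathi (2012) showed that a linear functional can fail to be root-$n$ estimable. Sufficient Stage 1 sample sizes for the global loss are given by Meunier et al. (2024) and Kim et al. (2025). Baquet and Van Bever (2026) point to the lack of lower bounds involving both sample sizes. We know of no earlier NPIV rate that involves both a local and a global smoothness index.

**Spatial adaptivity in inverse problems.** Donoho (1995) and Hoffmann and Reiss (2008) obtain global Besov rates for known and noisy operators, and Pensky (2013) lets the ill-posedness vary in space. Like the first estimator of Hoffmann and Reiss, ours inverts at a fine resolution and then smooths. The nearest analogue of our question is *pollution* in finite element methods. Nitsche and Schatz (1974) bound a local error by a local approximation term plus a global error in a negative norm, which suggested our use of such norms.

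## 2 Background and Estimator

### 2.1 Locally Smooth Structural Functions

We take $X$ and $Z$ in the torus $\mathbb T^d=[0,1)^d$ to avoid boundary effects. The data are independent i.i.d. samples $\mathcal D_1=(x_i,z_i)_{i\le m}$ and $\mathcal D_2=(\tilde y_i,\tilde z_i)_{i\le n}$, with $m\ge n$. A single constant $C$ appears in all assumptions.

**Assumption 1 (design and noise).** $X$ and $Z$ have densities with values in $[1/C,C]$. Given $Z$, the residual $Y-Tf_{\rm str}(Z)$ is $C$-subgaussian.

Write $\|\cdot\|$ for the Lebesgue $L^2$ norm of a function or the Euclidean norm of a vector. Let $(\psi_\lambda)$ be a sufficiently regular periodized Daubechies basis, with levels $|\lambda|\ge0$. The span $V_k$ of levels at most $k$ has dimension $2^{kd}$ and orthogonal projection $\Pi_k$. Let $f_k$ be the level-$k$ component of $f$. We use the standard equivalent norms
$$\|f\|_{H^u}^2=\sum_k2^{2uk}\|f_k\|^2,\qquad \|f\|_{B^s_{p,q}}=\Big\|\Big(2^{k(s+d/2-d/p)}\big\|(\langle f,\psi_\lambda\rangle)_{|\lambda|=k}\big\|_{\ell^p}\Big)_k\Big\|_{\ell^q}.$$

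Fix open cubes with $\overline{\Omega'}\subset\Omega$ and $\overline\Omega\subset(0,1)^d$. Fix $0<s\le\beta$ and $0<p,q\le\infty$, with $s>d/p$ if $p<2$.

**Assumption 2 (structural function).** $\|f_{\rm str}\|_{B^s_{p,q}}\le1$ and $|f_{\rm str}|\le1$. On $\Omega$, $f_{\rm str}$ coincides with a function of $H^\beta$ norm at most one.

The loss is $\|\hat f-f_{\rm str}\|^2_{L^2(\Omega')}$. With $\Delta$ and $\sigma$ as in Table 1, we have $\|f_{\rm str}-\Pi_kf_{\rm str}\|\lesssim2^{-k\sigma}$.

### 2.2 A Two-Resolution Estimator

The estimator inverts $T$ at a fine resolution $k$ and reports the result at a coarse resolution $j\le k$. Let $\Phi=(\psi_\lambda)_{|\lambda|\le k+k_0}$ be the vector of instrument features, where $k_0$ is a constant.

**Stage 1.** Split $\mathcal D_1$ into equal folds. Let $\hat{\mathbf T}_ig$ be the average of $g(x)\Phi(z)$ over fold $i$. Let $G$ be the least squares inverse of $\hat{\mathbf T}_0$ on $V_k$.

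**Stage 2.** Let $\hat r=n^{-1}\sum_i\tilde y_i\Phi(\tilde z_i)$. Starting from $f^{(0)}=0$, compute
$$f^{(i)}=f^{(i-1)}+G\big(\hat r-\hat{\mathbf T}_if^{(i-1)}\big),\qquad i=1,\dots,I\asymp\log n.\tag{2}$$
Set $\hat f_k=f^{(I)}$ and output $\Pi_j\hat f_k$.

Using a fresh fold at each step is borrowed from the golfing scheme of Gross (2011). Appendix B adds a truncation on a rare event and, for $p<2$, a nonlinear denoising step.

## 3 Local Minimax Analysis

### 3.1 Link and Smoothness Conditions

Fix $\gamma>0$ and $t\in[0,\gamma]$.

**Assumption 3 (link and maximal smoothness).** For all $f$ and $k$,
$$\|T(f-\Pi_kf)\|\le C2^{-\gamma k}\|f-\Pi_kf\|,\qquad \|Tf\|_{H^{s+\gamma}}\le C\|f\|_{H^s}.$$

**Assumption 4 (reverse link of order $t$).** For all $k$ and $f\in V_k$,
$$\|f\|_{H^{-t}}\le C2^{(\gamma-t)k}\|Tf\|.$$

Assumption 4 becomes stronger as $t$ grows. Three values are familiar.

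- For $t=0$, the two links are Assumptions 3 and 5 of Kim et al. with $\gamma_0=\gamma_1=\gamma$.
- The value $t=\gamma/2$ follows from the ellipticity condition $\langle Tf,f\rangle\asymp\|f\|_{H^{-\gamma/2}}^2$ of Hoffmann and Reiss.
- The value $t=\gamma$ is the Hilbert-scale link $\|Tf\|\gtrsim\|f\|_{H^{-\gamma}}$.

The second part of Assumption 3 is the maximal smoothness of Kim et al. on the Sobolev scale. The operators in our lower bounds also satisfy its Besov version. We do not impose their extended reverse link condition for $p<2$.

**Remark 3.1.** Kim et al. state the links with splines. For splines of high enough order, the choice is immaterial. The forward link says exactly that $T:B^{-\gamma}_{2,1}\to L^2$ is bounded. Given this, the reverse link with $t=0$ is equivalent to $\|f\|\lesssim2^{\gamma k}\|Tf\|+2^{-k}\|f\|_{H^1}$ for all $f$ and $k$. One direction follows by splitting $f$ at level $k$. For the other, apply the inequality at level $k+O(1)$ and use $\|f\|_{H^1}\lesssim2^k\|f\|$ on $V_k$.

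### 3.2 Upper and Lower Bounds

Let $\mathcal R(m,n;C)$ be the minimax expected loss over all laws satisfying (1) and Assumptions 1–4. Define
$$\chi=\frac{\gamma-t}{\sigma+t},\qquad \alpha_2=\frac{2\beta}{2\beta+2\gamma+2\chi(\beta-s)+(d\vee2\chi\Delta)},\qquad \alpha_1=\frac{2\beta}{\beta+t}\cdot\frac{\sigma+t}{2\gamma+d}.$$
The notation $\widetilde O$ hides powers of $\log n$.

**Theorem 3.2 (local upper bound).** *For every $C$ and all $m\ge n$,*
$$\mathcal R(m,n;C)=\widetilde O\big(n^{-\alpha_2}+m^{-\alpha_1}\big).$$

**Theorem 3.3 (local lower bound).** *For every $\epsilon>0$ there is $C$ such that, for all large $m\ge n$,*
$$\mathcal R(m,n;C)\gtrsim n^{-\alpha_2-\epsilon}+m^{-\alpha_1-\epsilon}.$$
*The first term is a lower bound already for one fixed, known law of $(X,Z)$. If $p\ge2$, the second is a lower bound even when the law of $(Y,Z)$ is known. If $p<2$, the second is at most the first.*

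For $p\ge2$, the degree of ill-posedness on the smooth region is thus $\gamma+\chi(\beta-s)$. It grows with the gap between local and global smoothness. The next two corollaries follow by substitution.

**Corollary 3.4 (contamination).** *Let $t=0$ and $\beta>s$. Then $\alpha_2$ is strictly below the oracle exponent. If $p\ge2$, then $\alpha_2=(1+\gamma/s+d/(2\beta))^{-1}$. If $1/p\ge1/2+s/(2\gamma+d)$, then $\alpha_2=\sigma/(\sigma+\gamma)$ for every $\beta$.*

The last value is the *global* exponent in the sparse regime (Hoffmann and Reiss, 2008). For a numerical illustration with $p=2$, take $d=\gamma=1$, $s=1/2$ and $\beta=4$. The global exponent is $0.25$, the oracle exponent is about $0.73$, and the true local exponent is $0.32$.

**Corollary 3.5 (Stage 1 sample size).** *Let $m\asymp n^\mu$ with $\mu\ge1$. The rate $\widetilde O(n^{-\alpha_2})$ is attainable for every $C$ if and only if $\mu\ge\alpha_2/\alpha_1$. Equal sample sizes always suffice when $p<2$. When $p\ge2$, they suffice if and only if*
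$$s\ge\frac{\beta d}{2\beta+2t+d}.$$

For $\beta=s$ this condition always holds, in agreement with Kim et al. For $B^{1/2}_{2,\infty}$, which contains functions with jumps, it always holds in dimension one. In dimension $d\ge2$ it fails once $\beta>(2t+d)/(2d-2)$.

**Dependence on the link constant.** The exponents above are the worst case over $C$. When $t<\gamma$ and $\beta>s$, the dependence of $C$ on $\epsilon$ in Theorem 3.3 cannot be removed. Both exponents then increase strictly with $t$, and the reverse link improves itself, in the spirit of Šneĭberg (1974).

**Proposition 3.6.** *If Assumptions 3 and 4 hold with $t<\gamma$, then Assumption 4 holds with order $t+\delta$. Here $\delta>0$ and the new constant depend only on $C$, $\gamma$ and $t$.*

## 4 Separation with Linear IV Estimators

Following Kim et al., an estimator is *linear* if it has the form $\sum_iu_i(\cdot\,,\tilde z_1,\dots,\tilde z_n,\mathcal D_1)\,\tilde y_i$. This includes sieve and kernel methods with fixed tuning. Define
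$$\alpha_{\rm lin}=\frac{2\beta}{2\beta+2\gamma+2\chi(\beta-s)+d+2\chi\Delta}.$$

**Theorem 4.1 (local rate of linear estimators).** *Let $p<2$. For every $C$, a linear estimator has local risk $\widetilde O(n^{-\alpha_{\rm lin}})$. For every $\epsilon>0$, there are $C$ and a known law of $(X,Z)$ under which every linear estimator has worst-case local risk $\gtrsim n^{-\alpha_{\rm lin}-\epsilon}$.*

The maximum $d\vee2\chi\Delta$ in $\alpha_2$ has become a sum. Hence $\alpha_{\rm lin}<\alpha_2$ exactly when $p<2$ and $t<\gamma$. In regression, linear estimators are rate optimal on a region where the target is Sobolev smooth. In NPIV they can be suboptimal there, because distant spikes must be estimated in order to be removed.

## 5 Proof Sketch

**Upper bound.** The iteration (2) contracts in $H^{-t}$ as long as $2^{k(2\gamma+d)}\ll m$. Up to logarithms, the local risk of $\Pi_j\hat f_k$ is
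$$2^{-2j\beta}+2^{2tj}\Big(2^{-2k(\sigma+t)}+\frac{2^{jd}\,2^{2(\gamma-t)k}}{n}\Big).$$
The middle term is the rough remainder leaking into the coarse scales. Balancing gives $\alpha_{\rm lin}$, and the restriction on $k$ gives $\alpha_1$. For $p<2$ we denoise each increment $\Pi_j(\hat f_k-\hat f_{k-1})$, which depends on few significant coefficients.

**Contamination with a known operator.** We use a first stage with two response types. Most units take a noisy copy of the instrument as their treatment, while the others take a contracted copy. A bump in $\Omega'$ is then cancelled under $T$ by a shrunken copy outside $\Omega$, which is cancelled by a smaller copy, and so on. Only the finest copy is visible to Stage 2.

**Contamination through Stage 1.** We add to $T$ a chain of hidden rank-one terms, too weak to be learned from $m$ samples. The chain decides the sign of $f_{\rm str}$ on $\Omega'$, while the law of $(Y,Z)$ stays fixed. Recovering the sign is a spin synchronization problem. We rule it out by the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

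## 6 Conclusion

The accuracy of IV regression on a smooth region depends on the roughness of the target elsewhere, and we have determined the worst-case exponents in both sample sizes. Our estimators use the smoothness and link parameters, and the nonlinear step is not computationally efficient. We have not treated $p<2$ with $s\le d/p$, and we do not know whether a trained DFIV network attains the local upper bound.

# Appendix

## A Preliminaries

We use the following standard facts.

**(F1) Wavelets** (Giné and Nickl, 2016). Level-$k$ wavelets have supports of diameter $O(2^{-k})$ with bounded overlap, sup norm $O(2^{kd/2})$, and mean zero for $k\ge1$. If $s>d/p$, then $B^s_{p,q}\hookrightarrow L^\infty$.

**(F2) Bessel potential** (Triebel, 1983). The operator $K=(1-\nabla^2)^{-\gamma/2}$ on $\mathbb T^d$ is convolution with a symmetric probability density that is bounded away from zero. It maps $B^u_{p,q}$ isomorphically onto $B^{u+\gamma}_{p,q}$. Since $B^0_{r,1}\hookrightarrow L^r$, a level-$k$ function $\phi$ satisfies $\|K\phi\|_{L^r}\lesssim2^{-\gamma k}\|\phi\|_{L^r}$ for $r\in\{1,\infty\}$.

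**(F3) Matrix Bernstein inequality** (Tropp, 2015). Let $R$ be a random $d_1\times d_2$ matrix with $\|R\|\le b$ and $\|\mathbb ERR^\top\|\vee\|\mathbb ER^\top R\|\le v$. The mean of $N$ independent copies deviates from $\mathbb ER$ by at least $x$ in operator norm with probability at most $(d_1+d_2)\exp\big(-\frac{Nx^2/2}{v+2bx/3}\big)$.

**(F4) Bernstein's inequality with a union bound.** Consider at most $e^x$ averages, $x\ge1$, each of $N$ i.i.d. centred variables with $\mathbb E|U|^r\le r!\,vb^{r-2}$ for all integers $r\ge2$. Their largest square has expectation $\lesssim vx/N+b^2x^2/N^2$.

**(F5) Assouad's lemma** (Tsybakov, 2009). If laws indexed by $v\in\{\pm1\}^S$ have Kullback–Leibler divergence at most one between neighbours, then $\max_v\mathbb E\|\hat v-v\|^2\gtrsim S$ for every estimator.

Throughout, $a_k=2^{(\gamma-t)k}=2^{k(\sigma+t)\chi}$. Direct computation gives
$$\frac{2\beta}{\alpha_2}=2(\beta+t)(1+\chi)+(d-2\chi\Delta)_+,\qquad \frac{2\beta}{\alpha_{\rm lin}}=2(\beta+t)(1+\chi)+d,\qquad \frac{2\beta}{\alpha_1}=\frac{(\beta+t)(2\gamma+d)}{\sigma+t}.\tag{3}$$
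If $p<2$, then $\sigma>d/2$. Since $1+\chi=(\sigma+\gamma)/(\sigma+t)$, this gives $\alpha_1\ge\alpha_2\ge\alpha_{\rm lin}$.

## B Proofs of Upper Bounds

Write $f=f_{\rm str}$ and $\ell=\log n$. By discarding samples, we may assume $m\le\lceil n^{1\vee\alpha_2/\alpha_1}\rceil$. We only use resolutions with
$$2^{k(2\gamma+d)}\lesssim m/\ell^4.\tag{4}$$
In operator norms, $V_k$ carries the $H^{-t}$ norm.

### B.1 Inversion at a Fixed Resolution

Let $\mathbf Tg=\mathbb E[g(X)\Phi(Z)]$. This is the coefficient vector of $\Pi_{k+k_0}(p_ZTg)$, where $p_Z$ is the density of $Z$. In particular, $\|\mathbf Tg\|\le C\|Tg\|$.

**Lemma B.1.** *For a suitable constant $k_0$ and $C_1=2C^2$, every $g\in V_k$ satisfies $\|g\|_{H^{-t}}\le C_1a_k\|\mathbf Tg\|$.*

*Proof.* Let $\phi=Tg$. Assumption 4 gives $\|g\|\le C2^{\gamma k}\|\phi\|$. Assumption 3 then gives
$$\|\phi-\Pi_{k+k_0}\phi\|\le C2^{-(k+k_0)(s+\gamma)}2^{ks}\|g\|\le C^22^{-k_0(s+\gamma)}\|\phi\|.$$
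Choose $k_0$ so that this is at most $\|\phi\|/(2C^2)$. Then $\|\mathbf Tg\|\|\phi\|\ge\langle p_Z\phi,\Pi_{k+k_0}\phi\rangle\ge\|\phi\|^2/(2C)$. Apply Assumption 4 once more. ∎

Split $\mathcal D_1$ into folds $0,1,\dots,I,1',\dots,I'$ of size $m'\asymp m/\ell$, where $I$ is a large multiple of $\ell$. The same folds serve all resolutions. Call fold $i$ *good* if
$$\|(\hat{\mathbf T}_i-\mathbf T)|_{V_k}\|\le\frac1{8C_1a_k}.$$
This holds if the corresponding $L^2$ operator norm is at most $2^{-\gamma k}/(8C_1)$. Apply (F3) to the matrix $\Phi(Z)(\psi_\lambda(X))_{|\lambda|\le k}^\top$, for which $b,v\lesssim2^{kd}$. By (4), all folds are good outside an event of probability at most $n^{O(1)}e^{-c\ell^3}$.

We truncate (2) as follows. Replace $G$ by zero if $\hat{\mathbf T}_0$ is not injective on $V_k$ or if $\|G\|>2C_1a_k$. Put $A_i=\mathrm{Id}-G\hat{\mathbf T}_i|_{V_k}$, replaced by zero if its norm exceeds $1/2$. By Lemma B.1, no replacement occurs when all folds are good. Define
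$$W_i=A_I\cdots A_{i+1}G,\qquad \hat f_k=\sum_{i=1}^IW_i\hat r,\qquad \hat P_kg=\sum_{i=1}^IW_i\hat{\mathbf T}_ig,\qquad \nu_k=\hat f_k-\hat P_kf.$$
We always have $\|W_i\|\le2^{i-I+1}C_1a_k$, and $W_i$ is independent of fold $i$ and of $\mathcal D_2$. Let $\hat P'_k$ be the copy of $\hat P_k$ built from the same $G$ and the primed folds.

**Lemma B.2.** *Let $j\le k$, and let $g\in L^2$ be deterministic.*

1. *$\mathbb E\|\hat P_k|_{V_k}-\mathrm{Id}\|^2\lesssim n^{-c}$ for any prescribed $c$.*
2. *$\mathbb E\|\hat P_kg\|_{H^{-t}}^2\lesssim a_k^2\big(\|Tg\|^2+2^{kd}\|g\|^2/m'\big)$.*
3. *If $g\perp V_{k-1}$, then $\mathbb E\|(\hat P_k-\hat P_k')g\|_{H^{-t}}^2\lesssim a_k^22^{kd}\|g\|^2/m'$.*
4. *$\mathbb E\|\Pi_j\nu_k\|^2\lesssim2^{2tj}a_k^22^{jd}\ell/n$.*
5. *Let $\mathcal U\subset V_j$ be a set of at most $e^x$ functions of unit $L^2$ norm, depending only on folds $0,1',\dots,I'$. If $x\ge1$ and $2^{kd}x\lesssim n\ell$, then $\mathbb E\max_{v\in\mathcal U}\langle v,\nu_k\rangle^2\lesssim2^{2tj}a_k^2x\ell^3/n$.*

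*Proof.* (1) When all folds are good, the sum defining $\hat P_k|_{V_k}$ telescopes to $\mathrm{Id}-A_I\cdots A_1$, which is within $2^{-I}$ of the identity. Otherwise its norm is at most $n^{O(1)}$.

(2) Since $\|\Phi\|^2\lesssim2^{kd}$, we have $\mathbb E\|(\hat{\mathbf T}_i-\mathbf T)g\|^2\lesssim2^{kd}\|g\|^2/m'$. Sum over $i$ using the bound on $W_i$.

(3) If fold 0 is good, then $\|\mathrm{Id}-G\mathbf T|_{V_k}\|\le1/4$. Hence there is $g^\circ\in V_k$, depending only on fold 0, with $G\mathbf T(g-g^\circ)=0$. The forward link gives
$$\|g^\circ\|\le2^{tk}\|g^\circ\|_{H^{-t}}\lesssim2^{\gamma k}\|Tg\|\lesssim\|g\|.$$
Now $\hat P_k(g-g^\circ)=\sum_iW_i(\hat{\mathbf T}_i-\mathbf T)(g-g^\circ)$, whose second moment is $\lesssim a_k^22^{kd}\|g\|^2/m'$. By (1), $\hat P_kg^\circ-g^\circ$ is negligible. The same holds for $\hat P'_k$, with the same $g^\circ$. The event that fold 0 is not good contributes negligibly, by the argument for (2) conditional on that fold.

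(4), (5) We have $\nu_k=\sum_iW_i(\hat r-\hat{\mathbf T}_if)$. Each vector $\hat r-\hat{\mathbf T}_if$ is centred and independent of $(W_i,\mathcal U)$. Its inner product with a fixed unit vector is a difference of two centred sample means, each of size $\gtrsim n/\ell$. Since $|f|\le1$ and the residual is subgaussian, these satisfy (F4) with $v\lesssim1$ and $b\lesssim2^{kd/2}$. For $v\in V_j$ with $\|v\|=1$, the functional $\langle v,W_i\,\cdot\,\rangle$ has norm at most $2^{tj}\|W_i\|$. Summing variances over a basis of $V_j$ gives (4), and (F4) gives (5). In both cases we sum over $i$ by Minkowski's inequality. ∎

### B.2 The Linear Estimator

For $\alpha\in\{\alpha_2,\alpha_{\rm lin}\}$, let $j$ be the largest integer with $2^{2j\beta/\alpha}\le n$ and $2^{2j\beta/\alpha_1}\le m/\ell^4$. Then $2^{-2j\beta}=\widetilde O(n^{-\alpha}+m^{-\alpha_1})$. Put
$$k^*=\Big\lceil j\,\frac{\beta+t}{\sigma+t}\Big\rceil\ge j.$$
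By (3), every $k\le k^*$ satisfies (4).

For large $j$, every wavelet of level above $j$ that meets $\Omega'$ is supported in $\Omega$. Hence $\|f-\Pi_jf\|_{L^2(\Omega')}\le2^{-j\beta}$. Next, apply Lemma B.2(1) to $\Pi_{k^*}f$ and Lemma B.2(2) to $f-\Pi_{k^*}f$. Using $\|\Pi_jg\|\le2^{tj}\|g\|_{H^{-t}}$, the forward link and (4), we obtain
$$\mathbb E\|\Pi_j\hat P_{k^*}f-f\|^2_{L^2(\Omega')}\lesssim2^{-2j\beta}+2^{2tj}\big(n^{-c}+2^{-2k^*(\sigma+t)}\big)\lesssim2^{-2j\beta}.\tag{5}$$

Now take $\alpha=\alpha_{\rm lin}$. Lemma B.2(4) and (3) give
$$\mathbb E\|\Pi_j\nu_{k^*}\|^2\lesssim2^{-2j\beta}\,2^{2j\beta/\alpha_{\rm lin}}\ell/n\le\ell\,2^{-2j\beta}.$$
The estimator $\Pi_j\hat f_{k^*}$ is linear in the outcomes. This proves the upper bound in Theorem 4.1. It also proves Theorem 3.2 for $p\ge2$, where $\alpha_2=\alpha_{\rm lin}$.

### B.3 The Nonlinear Estimator

Let $p<2$ and take $\alpha=\alpha_2$. For $j\le k\le k^*$, define $S_k$ by
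$$S_k^{\Delta/d}=2^{j(\beta+t)-k(\sigma+t)}.$$
These numbers decrease geometrically, with $S_j\ge2^{jd}$ and $S_{k^*}\asymp1$. Since $a_k^2=2^{2j(\beta+t)\chi}S_k^{-2\chi\Delta/d}$, (3) gives
$$2^{2j(\beta+t)}a_k^2\,(S_k\wedge2^{jd})\lesssim2^{2j\beta/\alpha_2}\le n.\tag{6}$$

For $j<k\le k^*$, put $D_k=\Pi_j(\hat P_k-\hat P_{k-1})$, and define $D'_k$ likewise. We observe
$$O_k=\Pi_j(\hat f_k-\hat f_{k-1})=D_kf+\Pi_j(\nu_k-\nu_{k-1}).$$
If $S_k\ge2^{jd}$, set $\hat\mu_k=O_k$. Otherwise, let $\hat\mu_k$ be a point of $D'_k\mathcal N_k$ nearest to $O_k$ in $L^2$. Here $\mathcal N_k$ consists of the functions with levels in $[k,k^*]$ that have at most $\lceil S_i\rceil$ nonzero coefficients at level $i$, all in $[-1,1]\cap n^{-2}\mathbb Z$. Thus $\log|\mathcal N_k|\lesssim S_k\ell$. The estimator is
$$\hat f=\Pi_j\hat f_j+\sum_{k=j+1}^{k^*}\hat\mu_k,\qquad\text{so that}\qquad \hat f-\Pi_j\hat P_{k^*}f=\Pi_j\nu_j+\sum_{k=j+1}^{k^*}(\hat\mu_k-D_kf).$$
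By (5), it suffices to show that each of these $O(\ell)$ terms has second moment $\widetilde O(2^{-2j\beta})$. For $\Pi_j\nu_j$, and for the terms with $S_k\ge2^{jd}$, this follows from Lemma B.2(4) and (6).

Suppose $S_k<2^{jd}$. Form $g^*\in\mathcal N_k$ by keeping the $\lceil S_i\rceil$ largest coefficients of $f$ at each level $i\in[k,k^*]$ and rounding them towards zero. Put $\tilde g=f-\Pi_{k-1}f-g^*$. Then $\|g^*\|,\|\tilde g\|\lesssim2^{-k\sigma}$. Removing the $S$ largest entries of a vector leaves $\ell^2$ norm at most $S^{-\Delta/d}$ times its $\ell^p$ norm. The forward link and (6) therefore give
$$\|T\tilde g\|\lesssim\sum_{i=k}^{k^*}2^{-i(\gamma+\sigma)}S_i^{-\Delta/d}+2^{-k^*(\gamma+\sigma)}+n^{-1}\lesssim\ell\,2^{-j(\beta+t)}/a_k.$$
Consider
$$b_k=D_kf-D'_kg^*=D_k\Pi_{k-1}f+D_k\tilde g+(D_k-D_k')g^*.$$
Apply parts (1), (2) and (3) of Lemma B.2 to the three terms. Using $2\sigma\ge d$ and (6),
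$$\mathbb E\|b_k\|^2\lesssim2^{2tj}\big(n^{-c}+a_k^2\|T\tilde g\|^2+a_k^2/m'\big)\lesssim\ell^22^{-2j\beta}.$$

By the choice of $\hat\mu_k$,
$$\|\hat\mu_k-D_k'g^*\|^2\le2\big\langle b_k+\Pi_j(\nu_k-\nu_{k-1}),\ \hat\mu_k-D_k'g^*\big\rangle.$$
Let $\mathcal U$ be the set of normalized nonzero differences $D_k'(g-g^*)$ with $g\in\mathcal N_k$. It follows that
$$\|\hat\mu_k-D_kf\|\le3\|b_k\|+2\max_{v\in\mathcal U}|\langle v,\nu_k-\nu_{k-1}\rangle|.$$
We have $2^{kd}\le2^{2k(\sigma+t)}\lesssim2^{2j(\beta+t)}$, so (6) implies $2^{kd}S_k\lesssim n$. Lemma B.2(5) thus applies with $x\asymp S_k\ell$. Together with (6), it bounds the second moment of the maximum by $O(\ell^42^{-2j\beta})$. This completes the proof of Theorem 3.2. ∎

## C Proofs of Lower Bounds

Fix a small $\epsilon\in(0,\gamma)$. We prove the bounds with $\epsilon$ multiplied by a constant that depends only on the smoothness, link and dimension parameters, which suffices.

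In all constructions $Z$ is uniform and $Y=Tf(Z)+\zeta$, with $\zeta\sim N(0,1)$ independent of $(X,Z)$. Then (1) holds with $\xi=Tf(Z)-f(X)+\zeta$.

### C.1 A First Stage with Two Response Types

Choose disjoint closed cubes $B_1,B_2\subset(0,1)^d\setminus\overline\Omega$. Choose $w\in C_c^\infty((0,1)^d)$ with $0\le w\le1$, equal to one on $\Omega\cup B_1$ and to zero on $B_2$.

Let $N=2^h$ be large. Consider the indices $i\in\mathbb Z^d$ with $(i+[0,1]^d)/N\subset B_1$. Let $\mathcal I$ contain all of them if $p\ge2$, and exactly one if $p<2$. Put $\omega=|\mathcal I|/N^d$. When $p\ge2$, $\omega$ is bounded below uniformly in $N$. Define
$$\mathsf Ff(z)=\frac{w(z)}{|\mathcal I|}\sum_{i\in\mathcal I}f\Big(\frac{z+i}N\Big),\qquad \mathsf Rg(x)=\sum_{i\in\mathcal I}g(Nx-i),$$
where $g$ is supported in $(0,1)^d$ and is viewed as a function on $\mathbb R^d$. Then $\mathsf F\mathsf Rg=wg$ and $\mathsf F^*g=\omega^{-1}\mathsf R(wg)$. For a small $c_0\le1/2$, set
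$$\mathsf M=(1-\tau w)\,\mathrm{Id}+\tau\mathsf F,\qquad \tau=c_0\,\omega^{1/2}N^{-t}.$$

The operator $K\mathsf M$ is a conditional expectation. To see this, add noise with the Bessel density to $Z$ to obtain $Z'$. With probability $1-\tau w(Z')$ take $X=Z'$, and otherwise take $X=(Z'+i)/N$ with $i$ uniform on $\mathcal I$. The joint density $\bar p(x,z)$ is bounded away from zero by (F2). The density of $X$ is $1-\tau w+\tau\omega^{-1}\mathsf Rw$, so Assumption 1 holds.

**Lemma C.1.** *The constant $c_0$ can be chosen independently of $N$ so that the following holds. If $\mathsf H$ has norm at most $1/4$ on every $H^u$, then $T=K(\mathsf M-\mathsf H)$ satisfies Assumptions 3 and 4, with a constant that does not depend on $\mathsf H$.*

*Proof.* For integer $u\ge0$, disjointness of supports gives
$$\|\mathsf R(wg)\|_{H^u}\le C_u\,\omega^{1/2}N^u\|g\|_{H^u},$$
with $C_u$ independent of $N$. Interpolation extends this to real $u\ge0$. By duality, $\mathsf F$ has norm at most $C_t\omega^{-1/2}N^t$ on $H^{-t}$. Hence $\|\mathsf M-\mathrm{Id}\|\le1/2$ on $H^{-t}$ for small $c_0$.

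Let $\phi=(\mathsf M-\mathsf H)f$. Then $\|\phi\|_{H^{-t}}\ge\|f\|_{H^{-t}}/4$. Smooth cutoffs and affine changes of variable preserve Sobolev spaces, so $\mathsf M-\mathsf H$ is bounded on each $H^u$. With (F2), this gives $\|Tf\|\lesssim\|f\|_{H^{-\gamma}}$ and Assumption 3.

For $f\in V_k$, splitting $\phi$ at level $k'=k+k_1$ gives
$$\tfrac14\|f\|_{H^{-t}}\le a_{k'}\|\phi\|_{H^{-\gamma}}+2^{-(s+t)k'}\|\phi\|_{H^s}\lesssim a_{k'}\|Tf\|+2^{-(s+t)k_1}\|f\|_{H^{-t}}.$$
A large constant $k_1$ absorbs the last term, which proves Assumption 4. ∎

For the same reasons, $K\mathsf M$ maps $B^s_{p,q}$ into $B^{s+\gamma}_{p,q}$. If $p\ge2$, interpolation shows that $K(\mathsf M-\mathsf H)$ maps $B^s_{p,q}$ into $B^{s+\gamma}_{2,q}$. This is maximal smoothness in the form used by Kim et al.

### C.2 Nearly Invisible Perturbations

Put $b=(1-\tau)/\tau$. Fix $N$ so large that $b\,\omega^{1/2}\le N^{t+\epsilon}$. When $p\ge2$, we also require $b\le N^{t+\epsilon}$ and $\omega^{-1/2}\le N^\epsilon$. Constants may now depend on $N$.

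Let $\Lambda$ be the set of level-$j$ wavelets supported in $\Omega'$, so that $|\Lambda|\asymp2^{jd}$. For $g\in\operatorname{span}\Lambda$ and $k=j+rh$, define
$$\Gamma g=\sum_{i=0}^r(-b)^i\,\mathsf R^ig.$$
For $i\ge1$, $\mathsf R^ig$ is supported in $B_1$, so $\Gamma g=g$ on $\Omega$. It is a function of level $j+ih$, obtained by repeating each coefficient of $g$ exactly $|\mathcal I|^i$ times and multiplying by $N^{-id/2}$. In particular, $\|\mathsf R^ig\|=\omega^{i/2}\|g\|$.

We have $\mathsf Mg=(1-\tau)g$ and $\mathsf M\mathsf R^ig=(1-\tau)\mathsf R^ig+\tau\mathsf R^{i-1}g$ for $i\ge1$. The sum therefore telescopes:
$$\mathsf M\Gamma g=(1-\tau)(-b)^r\,\mathsf R^rg,\qquad \|\mathsf M\Gamma g\|\le2^{(t+\epsilon)(k-j)}\|g\|.\tag{7}$$

Suppose $g$ has $S$ nonzero coefficients of equal modulus, with $S=|\Lambda|$ if $p\ge2$. Then
$$\|\Gamma g\|_{B^s_{p,q}}+\|\Gamma g\|_{L^\infty}\lesssim2^{k\sigma+(t+\epsilon)(k-j)}S^{\Delta/d}\|g\|.\tag{8}$$
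Indeed, if $p\ge2$, the coefficients of the $i$th term are $O(b^i2^{-(j+ih)d/2}\|g\|)$. If $p<2$, that term has $S$ nonzero coefficients, with $\ell^p$ norm $S^{\Delta/d}(b\,\omega^{1/2})^i\|g\|$. In both cases the resulting bounds grow geometrically in $i$, and the sup norm is controlled by (F1).

Given $j$ and $S$, let $k$ be the largest element of $j+h\mathbb Z_{\ge0}$ such that
$$2^{k(\sigma+t)}S^{\Delta/d}\le2^{j(\beta+t)}.$$
It exists because $\beta\ge s$ and $S\le2^{jd}$, and the two sides are then comparable. Put $\rho=c\,2^{-j\beta-\epsilon k}$ for a small $c>0$. If $g$ is as in (8) with $\|g\|=\rho$, then $\Gamma g$ satisfies Assumption 2. Moreover, (7) and (F2) give, for every $g\in\operatorname{span}\Lambda$,
$$\|K\mathsf M\Gamma g\|^2\lesssim c^2\,2^{-2j(\beta+t)(1+\chi)}S^{2\chi\Delta/d}\,\|g\|^2/\rho^2.\tag{9}$$

### C.3 Lower Bounds with a Known Operator

Take $T=K\mathsf M$.

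**First term of Theorem 3.3.** Let $S=|\Lambda|$ if $2\chi\Delta<d$, and $S=1$ otherwise. Choose $j$ with $2^{2j\beta/\alpha_2}\asymp n$. Fix $S$ wavelets from $\Lambda$ and consider
$$f_v=\rho S^{-1/2}\,\Gamma\sum_\lambda v_\lambda\psi_\lambda,\qquad v\in\{\pm1\}^S.$$
The law of $\mathcal D_1$ does not depend on $v$. By (9) and (3), neighbouring hypotheses have divergence
$$\tfrac n2\|T(f_v-f_{v'})\|^2\lesssim c^2n\,2^{-2j(\beta+t)(1+\chi)}S^{2\chi\Delta/d-1}\asymp c^2.$$
By Bessel's inequality, the loss is at least $\sum_\lambda(\langle\hat f,\psi_\lambda\rangle-\rho S^{-1/2}v_\lambda)^2$. Thus (F5) bounds the risk below by a multiple of $\rho^2$. Since $2^{2k(\sigma+t)}\lesssim n$, we have $\rho^2\gtrsim n^{-\alpha_2-\epsilon/\sigma}$. ∎

**Lower bound in Theorem 4.1.** We use the quadratic hull argument of Donoho and Johnstone (1998). Let $p<2$, $S=1$ and $J=|\Lambda|$, and choose $j$ with $2^{2j\beta/\alpha_{\rm lin}}\asymp n$. The functions $f_\lambda=\rho\,\Gamma\psi_\lambda$, $\lambda\in\Lambda$, are admissible. By (9) and (3), $n\|Tf_\lambda\|^2\lesssim J$.

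For a linear estimator, write $\langle\hat f,\psi_\lambda\rangle=\rho\,u_\lambda^\top\tilde y$, and let $\mathbf t_\lambda=(Tf_\lambda(\tilde z_i))_{i\le n}$. The joint law of these vectors is the same under all hypotheses. The risk under $f_\lambda$ is at least
$$\rho^2\,\mathbb E\Big[(1-u_\lambda^\top\mathbf t_\lambda)^2+\sum_{\mu\in\Lambda}\|u_\mu\|^2\Big].$$
Average over $\lambda$, minimize over each $u_\lambda$, and apply Jensen's inequality. The worst-case risk is at least
$$\frac{\rho^2}J\sum_\lambda\mathbb E\big[(1-u_\lambda^\top\mathbf t_\lambda)^2+J\|u_\lambda\|^2\big]\ge\frac{\rho^2}J\sum_\lambda\frac J{J+n\|Tf_\lambda\|^2}\gtrsim\rho^2\gtrsim n^{-\alpha_{\rm lin}-\epsilon/\sigma}.\qquad∎$$

### C.4 The Stage 1 Lower Bound

The following lemma is a variance form of the comparison in Polyanskiy and Wu (2020).

**Lemma C.2.** *Let $\Theta$ and finitely many $U_e$ be jointly distributed signs. Given all of them, let the observations $O_e$ be independent, with densities $p_{e,U_e}$ satisfying $\int(\sqrt{p_{e,+}}-\sqrt{p_{e,-}})^2\le\pi\le1$. Let $\tilde O_e$ reveal $U_e$ with probability $\pi$, independently, and reveal nothing otherwise. Then*
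$$\mathbb E\big[\mathbb E[\Theta\mid O]^2\big]\le\mathbb E\big[\mathbb E[\Theta\mid\tilde O]^2\big].$$

*Proof.* Replace the observations one at a time, conditioning on all the others. Conditionally, $\mathbb E[\Theta\mid U_e]$ is affine in $U_e$, and $\Theta$ is independent of $O_e$ and $\tilde O_e$ given $U_e$. It therefore suffices to compare the conditional expectations of $U_e$. With $x=\mathbb P(U_e=1)$,
$$\operatorname{Var}\mathbb E[U_e\mid O_e]=4x^2(1-x)^2\int\frac{(p_{e,+}-p_{e,-})^2}{xp_{e,+}+(1-x)p_{e,-}}\le4x(1-x)\pi=\operatorname{Var}\mathbb E[U_e\mid\tilde O_e].$$
The inequality uses $x(1-x)(\sqrt{p_{e,+}}+\sqrt{p_{e,-}})^2\le xp_{e,+}+(1-x)p_{e,-}$. ∎

By Appendix A, only the case $p\ge2$ remains. Choose $j$ with $2^{2j\beta/\alpha_1}\asymp m^{1+\epsilon}$, and take $S=|\Lambda|$. Then $2^{k(2\gamma+d)}\asymp m^{1+\epsilon}$.

Fix $g$ as in (8) with $\|g\|=\rho$. Write $\mathsf M\Gamma g=Ag_*$ with $A>0$ and $\|g_*\|=1$. By (7), $g_*$ has level $k$ and vanishes on $B_2$. Also $A\lesssim c2^{-ks}$ and $\|g_*\|_{L^\infty}\lesssim\omega^{-r/2}\le2^{\epsilon k}$.

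**The hidden chain.** Fix an integer $L>1+1/\epsilon$. Choose disjoint sets $\Lambda_0,\dots,\Lambda_L$, each of $M\asymp2^{kd}$ level-$k$ wavelets supported in $B_2$. Let $\Theta$ be a uniform sign. Put $u_\lambda=1$ on $\Lambda_0$ and $u_\lambda=\Theta$ on $\Lambda_L$, and let all other $u_\lambda$ be independent uniform signs. Set
$$v_i=M^{-1/2}\sum_{\lambda\in\Lambda_i}u_\lambda\psi_\lambda,\qquad \bar v=\Theta v_L,$$
so that $\bar v$ is deterministic. Define
$$\mathsf H_uf=\frac14\Big(\sum_{i=1}^L\langle f,v_{i-1}\rangle v_i+\langle f,\bar v\rangle g_*\Big),\qquad T_u=K(\mathsf M-\mathsf H_u),$$
$$f_u=A\sum_{i=0}^L4^{-i}v_i+4^{-L-1}\Theta\,\Gamma g.$$

The operator $4\mathsf H_u$ is a partial isometry within level $k$, so Lemma C.1 applies to $T_u$. Since $\|v_i\|_{B^s_{p,q}}\lesssim2^{ks}$ and $\|v_i\|_{L^\infty}\lesssim1$, the function $f_u$ satisfies Assumption 2 for small $c$. On $\Omega$ it equals $4^{-L-1}\Theta g$.

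We have $\mathsf Mv_i=v_i$ and $\Gamma g\perp v_i$. Therefore
$$(\mathsf M-\mathsf H_u)f_u=Av_0.$$
Thus $T_uf_u=AKv_0$ does not depend on $u$, and neither does the law of $(Y,Z)$.

**The Stage 1 law.** Call $e=(\lambda,\mu)\in\Lambda_{i-1}\times\Lambda_i$, $1\le i\le L$, an *edge*. Put $U_e=u_\lambda u_\mu$ and $q_e(x,z)=\psi_\lambda(x)K\psi_\mu(z)/(4M)$. The kernel of $T_u$ is
$$p_u(x,z)=\bar p(x,z)-\tfrac14\bar v(x)Kg_*(z)-\sum_eU_eq_e(x,z).$$
The second term is $O(2^{(\epsilon-\gamma)k})$ uniformly. Applying (F1) and (F2) to signed sums of wavelets gives
$$\sum_e|q_e|\lesssim2^{-\gamma k},\qquad \|q_e\|_{L^1}\lesssim2^{-k(\gamma+d)}/M.$$
Hence, for large $m$, there is $\kappa\asymp2^{\gamma k}$ with $\kappa\ge1$ such that
$$p_u=p_0+\sum_e\big(\kappa|q_e|-U_eq_e\big),$$
where $p_0\ge0$ does not depend on $u$. Every summand is nonnegative. The terms subtracted from $\bar p$ have mean zero in each variable, so $p_u$ is a density with the same marginals as $\bar p$. All four assumptions therefore hold.

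**Percolation.** Replace $\mathcal D_1$ by a Poisson process of intensity $2mp_u$, which has at least $m$ points with probability $1-o(1)$. It is a superposition of independent processes, one for each summand above. Reveal all of them.

The squared Hellinger distance between two Poisson laws is at most that between their intensities. For edge $e$, it is thus at most
$$2m\big(\sqrt{\kappa+1}-\sqrt{\kappa-1}\big)^2\|q_e\|_{L^1}\lesssim\frac{m\,2^{-k(2\gamma+d)}}M\asymp\frac{m^{-\epsilon}}M.$$
So Lemma C.2 applies with $\pi\asymp m^{-\epsilon}/M$.

In the erasure experiment, suppose that no path of revealed edges joins $\Lambda_0$ to $\Lambda_L$. Flipping $\Theta$ and all signs connected to $\Lambda_L$ then preserves both the prior and the observations, so the posterior mean of $\Theta$ is zero. A joining path has length at least $L$, and all degrees are at most $2M$. The probability that one is revealed is therefore at most
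$$M\sum_{l\ge L}(2M\pi)^l\lesssim m^{1+\epsilon-\epsilon L}\to0.$$
By Lemma C.2, every estimator of $\Theta$ from the Poisson data has mean squared error at least $1-o(1)$. The same holds for $m$ i.i.d. samples: apply any such estimator to $m$ randomly chosen points of the process, and return zero if there are too few.

Given $\hat f$, put $\hat\Theta=4^{L+1}\langle\hat f,g\rangle/\rho^2$. Then $\|\hat f-f_u\|_{L^2(\Omega')}^2\ge4^{-2L-2}\rho^2(\hat\Theta-\Theta)^2$. The minimax risk is thus $\gtrsim\rho^2\gtrsim m^{-\alpha_1-O(\epsilon)}$. This completes the proof of Theorem 3.3. ∎

## D Proof of Proposition 3.6

Let $f\in V_k$ and $y_i=\|f_i\|_{H^{-t}}$. For $j\ge0$, apply Assumption 4 to $\Pi_jf\in V_{j\wedge k}$, and bound $T(f-\Pi_jf)$ level by level with the forward link. The Cauchy–Schwarz inequality gives
$$\sum_{i\le j}y_i^2\lesssim a_{j\wedge k}^2\|Tf\|^2+\sum_{i>j}2^{-(\gamma-t)(i-j)}y_i^2.$$
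Multiply by $2^{-2\delta j}$, where $0<\delta\le(\gamma-t)/4$, and sum over $j\ge0$. This yields
$$\frac{\|f\|_{H^{-t-\delta}}^2}{1-2^{-2\delta}}\le C_\delta\,2^{2(\gamma-t-\delta)k}\|Tf\|^2+C'\|f\|_{H^{-t-\delta}}^2,$$
with $C'$ independent of $\delta$. For small $\delta$, the last term is absorbed on the left. ∎
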